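# Exact learning curves for learned kernels and the phase transition of matrix completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex estimators that learn a kernel shared by many regression tasks, such as trace-norm regularization, when each entry of the response matrix is observed independently with probability $p$. For a fixed kernel, exact learning curves can be obtained by replacing random sampling with Gaussian noise. We prove that this replacement remains asymptotically exact for every strongly convex spectral penalty, although the estimator is then non-linear. The responses and base kernels may be deterministic, provided that they are incoherent, and no rate of incoherence is required. As a consequence, for matrices whose rank is proportional to their size, trace-norm completion has a sharp threshold for approximate recovery, equal to the known threshold for Gaussian measurements.

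## 1 Introduction

The test error of kernel ridge regression is often predicted accurately by a simple recipe. One replaces the random sample by an observation of the whole target in Gaussian noise, and fixes the noise level and the regularization through two scalar equations (Sollich and Halees, 2002; Canatar et al., 2021). Proofs of this recipe use the fact that the estimator is a resolvent applied to the responses (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024).

This structure is lost when the kernel is itself learned, as in multi-task feature learning (Argyriou et al., 2008) and collaborative filtering (Abernethy et al., 2009). The simplest instance is matrix completion by trace-norm minimization. Candès and Recht (2009) found numerically that its region of success resembles the one for Gaussian measurements. The Gaussian threshold has since been computed (Donoho et al., 2013; Amelunxen et al., 2014). To our knowledge, the threshold for sampled entries has remained open: the available sample-size bounds contain logarithmic factors, and are void when the rank is proportional to the dimension.

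We ask whether sampling entries is equivalent to adding Gaussian noise for these non-linear estimators. A single entry is very far from a Gaussian measurement, so the measurements cannot be exchanged one at a time. Our argument uses the *degrees of freedom* instead. Incoherence spreads them evenly over the entries, and one scalar correction then removes the dependence between the estimator and the sampling pattern.

The paper has three results:

- In Section 4.2, we give the limiting test, training and estimation errors for all strongly convex spectral penalties, with deterministic responses and kernels.
- In Section 4.3, we locate the phase transition of trace-norm completion for every incoherent matrix of proportional rank and bounded condition number. The result concerns approximate recovery; exact recovery can fail under our assumptions.
- Both follow from Proposition 4 in Appendix C, which shows that a suitably corrected matrix iteration that reuses one random mask behaves as if it were driven by Gaussian matrices.

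## 2 Learning from a random subset of entries

### 2.1 Formulation

Let $Y\in\mathbb R^{n\times m}$ hold the responses of $m$ tasks at $n$ points. Limits are taken as $n\to\infty$, with $n\le m$ and $n/m\to\beta\in(0,1]$. The mask $M$ has independent Bernoulli entries with fixed mean $p\in(0,1)$, and $\circ$ is the entrywise product. We write
$$\langle X,X'\rangle=\tfrac1n\operatorname{tr}X^\top X',\qquad \|X\|^2=\langle X,X\rangle.$$
The norms $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the usual Frobenius, operator, trace and largest-entry norms. "With high probability" means with probability tending to one.

Given $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times m}$, the estimator is
$$\hat X=\arg\min_X\ \tfrac12\|M\circ(X-Y)\|_F^2+\Omega(X),\qquad \Omega(X)=\min_{W:\,AWB=X}\ \sum_i\psi(\sigma_i(W)).\tag1$$
Here $\sigma_i(W)$ are the singular values of $W$. The function $\psi:\mathbb R\to[0,\infty]$ is even, lower semicontinuous and strongly convex, with $\psi(0)=0$.

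For quadratic $\psi$ and $B=I$, each task is fitted by kernel ridge regression with kernel matrix $AA^\top$. A term $\lambda|\sigma|$ in $\psi$ adds the trace norm. Since $2\|W\|_*=\inf_{\Theta\succ0}(\operatorname{tr}W^\top\Theta^{-1}W+\operatorname{tr}\Theta)$, this amounts to learning a kernel common to all tasks.

### 2.2 Related work

**Matrix completion.** For an $n\times n$ matrix of rank $r$ and coherence $\mu$, exact recovery holds with $O(\mu rn\log(\mu r)\log n)$ entries (Ding and Chen, 2020), following Candès and Tao (2010) and Gross (2011). With noise, error bounds are known up to constant or logarithmic factors (Negahban and Wainwright, 2012). These results give no threshold or limiting error for $r$ proportional to $n$.

**Universality.** Gaussian predictions extend to sensing matrices with independent entries (Bayati et al., 2015; Oymak and Tropp, 2018). For separable penalties, they also extend to nearly deterministic designs with random signs (Dudeja et al., 2024; see also Wang et al., 2024). Berthier et al. (2020) and Lovig et al. (2025) treat non-separable iterations for designs with independent entries. In (1), the penalty is not separable and the mask is the only source of randomness.

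**Techniques.** Our iteration is orthogonal approximate message passing (Ma and Ping, 2017), which Xue et al. (2019) applied to low-rank recovery. Analyzing a minimizer through such an iteration is due to Bayati and Montanari (2012), and starting it at stationarity follows Donoho and Montanari (2016). Our moment expansion uses the injective graph sums of traffic probability (Male, 2020). Lemma 3 proves, for deterministic incoherent matrices, the structure found by Cébron et al. (2016) for invariant random matrices.

## 3 Incoherent families

We give row indices type 1 and column indices type 2, even when $n=m$, and set $n_1=n$, $n_2=m$. Thus $A$, $Y$ and $B$ have types $(1,1)$, $(1,2)$ and $(2,2)$. A *word* in a finite family $\mathcal A$ of matrices is a product of its members and their transposes, with matching types. It is *closed* if its type is $(\iota,\iota)$. A *polynomial* is a linear combination of words of one type, with coefficients independent of $n$.

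**Definition.** The family $\mathcal A$ is *incoherent* if its operator norms are bounded and, for every word $w$:

- if $w$ is closed, then $\|w-\varphi(w)I\|_\infty\to0$ for some constant $\varphi(w)$;
- otherwise, $\|w\|_\infty\to0$.

**Singular vectors.** If $U$ and $V$ have $\rho n+o(n)$ orthonormal columns, then $\{UV^\top\}$ is incoherent exactly when
$$\|UU^\top-\rho I\|_\infty,\quad\|VV^\top-\beta\rho I\|_\infty,\quad\|UV^\top\|_\infty\ \to0.\tag2$$
This is the strong incoherence condition of Candès and Tao (2010), with their parameter allowed to be any $o(\sqrt n)$. It holds almost surely for independent uniformly random $U,V$. A deterministic example is $UV^\top=\frac12(I+H)\otimes H$, where $H$ is the normalized Walsh–Hadamard matrix.

**Gaussian noise.** Adjoining independent matrices with $\mathcal N(0,1/m)$ entries preserves incoherence almost surely (Lemma 1). Noisy responses are therefore covered by conditioning on the noise.

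## 4 Asymptotic analysis

### 4.1 The Gaussian denoising problem

Let $G\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,1/m)$ entries, so that $\|G\|\to1$. The estimator for a fully observed matrix $S$ is
$$D_t(S)=\arg\min_X\ \tfrac12\|X-S\|_F^2+t\,\Omega(X).$$
For $t,\tau>0$, its risk and its degrees of freedom per entry are
$$r(t,\tau)=\lim\|D_t(Y+\tau G)-Y\|^2,\qquad d(t,\tau)=\lim\ \tau^{-1}\langle D_t(Y+\tau G),G\rangle.$$
These limits exist and are deterministic when $\{Y,A,B\}$ is incoherent (Appendices C and D).

### 4.2 Learning curves

**Theorem 1 (Sampling is equivalent to Gaussian noise).** *Assume that $Y,A,B$ belong to an incoherent family $\mathcal A$ and that $\lim\|Y\|>0$. The equations*
$$t(p-d)=1-d,\qquad \tau^2=\frac{(1-p)\,r}{p-2pd+d^2},\tag3$$
*with $d=d(t,\tau)$ and $r=r(t,\tau)$, have a unique solution $t,\tau>0$. With $e=p\tau^2/(1-p)$, we have, in probability,*
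$$\frac{\|(1-M)\circ(\hat X-Y)\|^2}{1-p}\to e,\qquad \frac{\|M\circ(\hat X-Y)\|^2}{p}\to\Big(1-\frac dp\Big)^2e.\tag4$$
*Moreover, for every $X\in\mathcal A$ of type $(1,2)$, $\|\hat X-X\|$ has the same limit as $\|D_t(Y+\tau G)-X\|$.*

**Proof sketch.** Under (3), solutions of $Z=(1-M/p)\circ f(Z)$, with $f(Z)=(D_t(Y+Z)-Y-dZ)/(1-d)$, give minimizers of (1). We iterate this map and show that (a) the iterates behave like Gaussian matrices, because the term $dZ$ cancels the effect of reusing the mask; (b) they converge geometrically, because $d<p$; and (c) $D_t(Y+Z)$ approaches $\hat X$, by strong convexity. Appendix D has the full proof. ∎

**Fixed kernels.** Take $\psi(\sigma)=\lambda\sigma^2/2$, $B=I$ and $K=AA^\top$. Then $D_t$ is multiplication by $P=K(K+t\lambda I)^{-1}$. With $d=\lim\frac1n\operatorname{tr}P$ and $d_2=\lim\frac1n\operatorname{tr}P^2$, we obtain
$$e=\frac{\lim\|(I-P)Y\|^2}{1-2d+d^2/p-(1-p)d_2/p}.$$
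For small $p$ the denominator is close to $1-d_2/p$, as in the usual formula for kernel ridge regression.

**Cross-validation.** Eq. (4) is the generalized cross-validation identity. It holds here for a non-linear estimator, with $d$ including the degrees of freedom spent on learning the kernel.

**Noisy responses.** If $Y=X_*+\sigma G'$, with $G'$ an independent copy of $G$, then $\hat X$ estimates $X_*$ with the error of $D_t$ at noise variance $\sigma^2+\tau^2$.

### 4.3 The phase transition of matrix completion

Let $X_*=U\Sigma V^\top$ have rank $\rho n+o(n)$, with $\rho\in(0,1)$, and non-zero singular values in a fixed interval $[\sigma_0,1]$, $\sigma_0>0$. Let $E=UV^\top$. For fixed $\eta\ge0$, consider
$$\min_X\ J(X)=\tfrac1n\|X\|_*+\tfrac\eta2\|X\|^2\quad\text{such that}\quad M\circ X=M\circ X_*.\tag5$$
The case $\eta=0$ is the program of Candès and Recht (2009). Small $\eta>0$ gives the program solved by singular value thresholding (Cai et al., 2010).

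Let $\omega=\lim\|E+\eta X_*\|^2$, and let $\nu$ be the Marchenko–Pastur law with mean one and ratio $\beta(1-\rho)/(1-\beta\rho)$. Define
$$p_*=\min_{\ell\ge0}\Big\{1-(1-\rho)(1-\beta\rho)+\omega\ell^2+(1-\rho)\int\big(\sqrt{(1-\beta\rho)x}-\ell\big)_+^2\,d\nu(x)\Big\}.\tag6$$

**Theorem 2 (Sharp threshold).** *Assume that $\{E,\eta X_*\}$ is incoherent; for $\eta=0$ this is condition (2).*

*(a) If $p<p_*$, there is $c>0$ such that, with high probability, every solution $\hat X$ of (5) has $J(X_*)-J(\hat X)\ge c$ and $\|\hat X-X_*\|\ge c$.*

*(b) If $p>p_*$ and $\eta>0$, then $J(X_*)-J(\hat X)\to0$ and $\|\hat X-X_*\|\to0$ in probability.*

*(c) If $p>p_*$ and $\eta=0$, then $J(X_*)-J(\hat X)\to0$ in probability. For each $\xi>0$, with high probability, every solution is within $\xi/\sqrt m$ of $X_*$ on all but $\xi nm$ entries.*

The root mean square of the entries of $X_*$ is of order $1/\sqrt m$, so (c) is a relative guarantee.

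**Proof sketch.** Searching for a subgradient of $J$ at $X_*$ that vanishes on the unobserved entries is, after adding a small quadratic penalty, an instance of (1) with mask $1-M$. Theorem 1 shows that this search succeeds approximately when $p>p_*$ and fails when $p<p_*$. This gives (a) and (b). For (c), we confine the error to a set with few parameters, and test that set on a small reserve of observations. Appendix E has the full proof. ∎

**Comparison with Gaussian measurements.** For $\eta=0$ we have $\omega=\rho$, and (6) is the Gaussian threshold of Donoho et al. (2013) and Amelunxen et al. (2014). For square matrices, $p_*\approx0.351$ at $\rho=0.1$ and $p_*\approx0.905$ at $\rho=0.5$.

**Bounded coherence is not enough.** Pad an incoherent $\frac n2\times\frac n2$ matrix of rank fraction $\rho_1$ with zeros to size $n\times n$. By (a), applied to the block, completion fails for $p<1-(1-\rho_1)^2$. As $\rho_1\to1$ this bound tends to one, whereas (6), evaluated at the overall rank, tends to about $0.905$. Thus the threshold changes when leverage scores are only within a factor two of their mean.

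**Exact recovery.** Theorem 2 does not assert that $\hat X=X_*$, and (2) does not imply it. Take $X_*$ block diagonal, with copies of the Hadamard example of size $b\to\infty$, where $b^2=o(\log n)$. With high probability some diagonal block is entirely unobserved, and setting it to zero decreases $J$.

## 5 Conclusion

For spectral penalties and incoherent data, sampling entries uniformly has the same asymptotic effect as adding Gaussian noise. This determines the learning curve and the threshold for approximate completion. Three questions remain open: whether exact recovery holds above $p_*$ when (2) holds at a polynomial rate, whether Theorem 1 holds without strong convexity, and what replaces (3) when the leverage scores are not uniform.

## Appendix A. Gaussian matrices

A *Gaussian family with covariance $C$* is a finite collection of $n\times m$ matrices $G_j$ such that the vectors $(G_j(a,b))_j$ are independent $\mathcal N(0,C/m)$.

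**Lemma 1.** *If $\mathcal A$ is incoherent, then so is $\mathcal A\cup\{G_j\}$ almost surely, with deterministic $\varphi$. For every word $w$ of type $(2,1)$,*
$$\varphi(G_jw)=\sum_{w=vG_k^\top u}C_{jk}\,\varphi(v)\varphi(u),\tag7$$
*where the sum runs over the occurrences of transposed Gaussian letters in $w$.*

**Proof.** The norms $\|G_j\|_{\rm op}$ are bounded almost surely and in every $L^q$. By the $L^q$ Gaussian Poincaré inequality, each entry of a word, and hence each normalized trace, is within $O(m^{-1/2})$ of its mean in $L^q$. Taking $q$ large and applying the Borel–Cantelli lemma gives $\|w-\mathbb Ew\|_\infty\to0$ almost surely.

Gaussian integration by parts gives
$$\mathbb E[G_jw]=\sum_{w=vG_k^\top u}\frac{C_{jk}}m\,\mathbb E[(\operatorname{tr}v)\,u]+\sum_{w=vG_ku}\frac{C_{jk}}m\,\mathbb E[v^\top u],$$
and likewise for $\mathbb E[G_j^\top w]$. The second sum has operator norm $O(1/m)$. By induction on the number of Gaussian letters, the mean of each word is a polynomial in $\mathcal A$, up to $o(1)$ in operator norm. Both claims follow. ∎

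## Appendix B. Graph sums

Here a *graph* $\Gamma$ is a connected multigraph with all degrees even, with loops allowed. Its vertices have types, and each edge $e=(u,v)$ carries a matrix $A_e$ of the corresponding type. Let
$$\mathcal S(\Gamma)=\sum_{(i_v)}\ \prod_{e=(u,v)}A_e(i_u,i_v),$$
where $i_v$ ranges over the indices of the type of $v$. Let $\mathcal S^0(\Gamma)$ be the same sum restricted to distinct indices. By Möbius inversion, $\mathcal S^0(\Gamma)$ is a fixed integer combination of the sums $\mathcal S$ of quotients of $\Gamma$.

The first claim below is due to Mingo and Speicher (2012). We prove it together with a refinement.

**Lemma 2.** *If all $\|A_e\|_{\rm op}\le1$, then $|\mathcal S(\Gamma)|\le m$. If moreover $\Gamma$ has no loops, all degrees are at least four, and all $\|A_e\|_\infty\le\mu$, then $|\mathcal S(\Gamma)|\le\mu m$.*

**Proof.** We use the theorem of Nash-Williams (1961) and Tutte (1961): a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $q$ parts is crossed by at least $2(q-1)$ edges.

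Choose a minimal non-empty vertex set $V_0$ with at most two edges leaving it. All cuts are even, so every non-empty proper subset of $V_0$ has at least four edges leaving it. A partition of $V_0$ into $q\ge2$ parts is therefore crossed by at least $2q-1$ edges.

If $|V_0|\ge2$, fix a non-loop edge $e_0$ inside $V_0$. Then $V_0$ has two edge-disjoint spanning trees avoiding $e_0$. Fix the index of any one vertex of $V_0$ and sum $\prod_{e\subset V_0}|A_e|$ over the other indices. Apply Cauchy–Schwarz to the two trees and sum from the leaves, using that rows and columns have norm at most one. The sum is at most $b=\|A_{e_0}\|_\infty$. If $|V_0|=1$, it is at most $b=1$.

If $V_0$ contains all vertices, then $|\mathcal S(\Gamma)|\le bm$. Otherwise exactly two edges leave $V_0$. Summing over the inside of $V_0$ gives a matrix indexed by their inner ends, diagonal if these ends coincide. Its absolute row and column sums are at most $b$, so its operator norm is at most $b$. Replace $V_0$ and the two edges by one edge carrying the product of the three matrices. Induction on the number of vertices gives $|\mathcal S(\Gamma)|\le bm$.

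Under the additional assumptions, $|V_0|\ge2$ and $b\le\mu$. ∎

Call $\Gamma$ *thick* if two distinct vertices are joined by four edge-disjoint paths.

**Lemma 3.** *Let the edges carry words in an incoherent family. Then $\mathcal S^0(\Gamma)=O(n)$, and:*

*(a) if $\Gamma$ is thick, then $\mathcal S^0(\Gamma)=o(n)$;*

*(b) if $\Gamma$ consists of graphs $\Gamma_1,\Gamma_2$ glued at one vertex $z$ of type $\iota$, then $\mathcal S^0(\Gamma)=\mathcal S^0(\Gamma_1)\mathcal S^0(\Gamma_2)/n_\iota+o(n)$.*

**Proof.** Lemma 2 gives the $O(n)$ bound. It also lets us replace a loop carrying $w$ by the factor $\varphi(w)$ at cost $o(n)$. We may thus assume that there are no loops.

If a vertex $v$ has degree two, summing over its index gives
$$\mathcal S^0(\Gamma)=\mathcal S^0(\Gamma')-\sum_x\mathcal S^0(\Gamma/\{v,x\}).\tag8$$
Here $\Gamma'$ has the two edges at $v$ replaced by their product, and $x$ ranges over the other vertices of the same type.

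(a) We use induction on the number of vertices. If $v$ has degree two, it is not one of the two vertices witnessing thickness, so all graphs on the right of (8) are thick. If all degrees are at least four, set the diagonals of the closed words to zero. This leaves $\mathcal S^0$ unchanged and makes all entries $o(1)$. In the Möbius expansion, quotients with loops vanish, and the others are $o(n)$ by Lemma 2.

(b) We use induction on the number of vertices of $\Gamma_2$. The cases where $\Gamma_2$ is a single vertex or is thick are immediate. Otherwise, take an Euler tour of $\Gamma_2$ from $z$. No two vertices alternate as $u,v,u,v$, since $\Gamma_2$ would be thick. The visits therefore form a non-crossing partition, which has an interval block other than that of $z$. As there are no loops, this block is a vertex $v\ne z$ of degree two.

Apply (8) at $v$, both in $\Gamma$ and in $\Gamma_2$. The terms with $x\in\Gamma_1\setminus\{z\}$ are thick, since there are two edge-disjoint paths from $z$ to $x$ in $\Gamma_1$ and two from $z$ to $v$ in $\Gamma_2$. The remaining terms match by induction. ∎

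## Appendix C. Iterations that reuse one mask

Throughout this appendix, $\mathcal A$ is incoherent. The matrix $\varepsilon\in\mathbb R^{n\times m}$ has i.i.d. bounded entries, with a fixed law of mean zero and variance $s^2$.

### C.1 Polynomial iterations

For $k=1,\dots,K$, let $F_k$ be a polynomial of type $(1,2)$ in $\mathcal A$ and $Z_1,\dots,Z_{k-1}$, and set $Z_k=\varepsilon\circ F_k$. Let $(G_k)$ be the Gaussian family whose covariance is defined recursively by
$$C_{jk}=s^2\,\varphi\big(F_j(G)F_k(G)^\top\big).$$
Define $\partial_jF_k=\sum c\,\varphi(u(G))\varphi(v(G))$, where the sum runs over all ways of writing a monomial of $F_k$ as $c\,uZ_jv$.

**Proposition 4.** *If $\partial_jF_k=0$ for all $j<k$, then $n_\iota^{-1}\operatorname{tr}w(Z)\to\varphi(w(G))$ in probability, for every word $w$ of type $(\iota,\iota)$.*

**Proof.**

**Expansion.** Replace each $Z_k$ in $w$ by $\varepsilon\circ F_k$ and expand recursively. Each term consists of a coefficient, a product of $L$ letters of $\mathcal A$ with index positions $0,\dots,L$, and a forest of *chords*. A chord is the interval $[a,b]$ spanned by an occurrence of some $Z_k$ or $Z_k^\top$. Its ends have different types, and it carries the entry of $\varepsilon$ at their indices. Two chords are nested or have disjoint interiors.

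Group the indices in $\operatorname{tr}w$ by their pattern of equalities. This is a type-respecting partition $\sim$ of the positions with $0\sim L$. Its contribution to $\mathbb E\operatorname{tr}w$ is the coefficient, times a product of moments of $\varepsilon$, times $\mathcal S^0(\Gamma)$, where $\Gamma$ is the quotient of the closed walk.

Expand the variance in the same way. Only pairs of walks sharing a vertex contribute, and their union is a graph. Lemma 3 gives $\operatorname{var}(\operatorname{tr}w)=O(n)$, so it suffices to study the mean.

Pass to a subsequence along which all the countably many quantities $\mathcal S^0(\Gamma)/n$ converge. The limit found below does not depend on this choice. Crossing partitions give thick graphs and can be dropped. Call a term together with a non-crossing partition a *configuration*, and call its limiting contribution to $n_\iota^{-1}\mathbb E\operatorname{tr}w$ its *value*. Let $\Phi(w)$ be the sum of all values.

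Two chords are *equivalent* if their ends lie in the same two blocks. Since $\varepsilon$ is centered, a non-zero value requires every chord to be equivalent to another one. A *twin pair* consists of a chord $[a,b]$ and an equivalent descendant $[a',b']$; it is *direct* if the descendant is a child. Non-crossing forces $a\sim a'$ and $b\sim b'$, and allows each chord at most one equivalent child. Let $\Phi^0(w)$ be the sum of the values of configurations without direct twin pairs.

We prove $\Phi=\Phi^0=\varphi$ by induction on $K$, the case $K=0$ being trivial. We also consider $F_jF_k^\top$ with a *virtual* chord around each factor, carrying the constant one. The next three steps apply to this case too.

**Two properties of configurations.**

*(Splitting.)* Suppose that $x\sim y$, $x\le y$, and that no chord has one end in $(x,y)$ and the other outside $[x,y]$. The configuration then splits into one on $[x,y]$ and one on the rest, with $[x,y]$ collapsed to a point. These can be chosen independently, and their values multiply. For the graph sums this is Lemma 3(b). For the moments, each chord inside $[x,y]$ has an end whose block lies in $(x,y)$, so it is equivalent to no outside chord.

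*(Trapping.)* Let $c'=[a',b']$ be a descendant of $c_1=[a_1,b_1]\subset[x,y]$, not equivalent to it. Suppose that $x\sim a'$, $y\sim b'$, and that no chord has one end in $(x,y)$ and the other outside $[x,y]$. Then every chord equivalent to $c_1$ is an ancestor of $c'$ and has an end in $(x,y)$.

To see this, assume by symmetry that $a_1\not\sim a'$. The block of $a_1$ lies in $(x,a')$, so an equivalent chord has one end there. Its other end $b_2\sim b_1$ lies in $[x,y]$. No position of $[x,a']$ is equivalent to a position of $[b',y]$, by non-crossing and because $x,y$ have different types. Thus $b_2>a'$, and nesting forces $b_2\ge b'$.

**Direct twins cancel.** By inclusion–exclusion, $\Phi^0(w)-\Phi(w)$ is the sum of $(-1)^{|\mathcal P|}$ times the value, over configurations with a marked non-empty set $\mathcal P$ of direct twin pairs.

Take the marked pair $(c,c')$ whose parent comes first in depth-first preorder. Up to transposition, $c$ is an occurrence of $Z_k$ expanded into a monomial $uZ_jv$, and $c'$ is this occurrence of $Z_j$. Both $u$ and $v$ span intervals with equivalent ends.

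Group together the marked configurations that agree after deleting $u$ and $v$, with their chords, partitions and marks. Within a group, the monomial, the occurrence of $Z_j$, and the marked configurations on $u$ and $v$ are arbitrary. By splitting, the sum over the group has the factor $\sum c\,\Phi^0(u)\Phi^0(v)$, where $c$ now denotes the coefficient of the monomial. By induction this factor equals $\partial_jF_k=0$. Hence $\Phi=\Phi^0$.

**No other twins remain.** Suppose that a configuration of non-zero value has no direct twin pair, but has a twin pair $(c,c')$. Choose one with the smallest difference in depth. Let $c_1$ be the child of $c$ that contains $c'$. It is not equivalent to $c'$ and is not virtual, so it is equivalent to another chord $c_2$. By trapping with $[x,y]=c$, the chord $c_2$ also lies strictly between $c$ and $c'$ in the forest. Then $c_1,c_2$ form a closer twin pair, a contradiction. Thus $\Phi^0$ is the sum over configurations with no twin pair.

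**The recursion.** Consider such a configuration of non-zero value for $Z_jw$. Its first chord $[0,b]$ has an equivalent chord $c'=[a',b']$ with $a'\ge b$. Non-crossing gives $a'\sim b$ and $b'\sim0$. The chord $c'$ is unique, since two such chords would be twins or would create a crossing.

Moreover, $c'$ has no parent. Otherwise, trapping with $[x,y]=[b,L]$ would show that this parent and any other chord equivalent to it form a twin pair. So $c'$ is a letter of $w$, and $w=vZ_k^\top u$. Splitting off $v$ and $u$ gives
$$\Phi^0(Z_jw)=\sum_{w=vZ_k^\top u}\Phi^0(Z_jZ_k^\top)\,\Phi^0(v)\,\Phi^0(u).$$

In a twin-free configuration of $Z_jZ_k^\top$, the two outer chords are equivalent to each other and to no other chord. They contribute $s^2$. Making them virtual gives
$$\Phi^0(Z_jZ_k^\top)=s^2\,\Phi(F_jF_k^\top)=C_{jk},$$
by the cancellation step and induction. Hence $\Phi$ satisfies (7). Together with the invariance of traces under rotation and transposition, (7) determines all values from those on $\mathcal A$. Therefore $\Phi=\varphi$. ∎

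### C.2 Lipschitz iterations

Call a sequence of maps $f:\mathbb R^{n\times m}\to\mathbb R^{n\times m}$ *approximable* if it is uniformly Lipschitz for $\|\cdot\|$ and, for all $R,\delta>0$, some polynomial $P$ in $\mathcal A$ and $S$ satisfies
$$\limsup_n\ \sup_{\|S\|_{\rm op}\le R}\|f(S)-P(S)\|\le\delta.$$
Sums and compositions of approximable maps are approximable, since polynomials are bounded in operator norm on these balls. For approximable $g,g'$, Lemma 1 shows that $\langle g(G_j),g'(G_k)\rangle$ has a deterministic limit. By the Lipschitz property, this limit is continuous in the covariance.

**Proposition 5.** *Let $f$ be approximable and $\tau>0$, with $\lim\langle f(\tau G),G\rangle=0$ and $s^2\lim\|f(\tau G)\|^2=\tau^2$. Let $Z_0=\tau G$, with $G$ independent of $\varepsilon$, and $Z_{k+1}=\varepsilon\circ f(Z_k)$. Let $(G_k)$ be the Gaussian family with*
$$C_{00}=\tau^2,\qquad C_{0,k+1}=0,\qquad C_{j+1,k+1}=s^2\lim\langle f(G_j),f(G_k)\rangle.$$
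*Then $\langle g(Z_j),g'(Z_k)\rangle\to\lim\langle g(G_j),g'(G_k)\rangle$ in probability, for all approximable $g,g'$ and fixed $j,k$.*

**Proof.** All $C_{kk}$ equal $\tau^2$. By Lemma 1, we may condition on $Z_0$ and adjoin it to $\mathcal A$. Let $P$ approximate $f$ within $\delta$ on the ball of radius $5\tau$. Define
$$Z_0'=Z_0,\qquad Z'_{k+1}=\varepsilon\circ\big(P(Z_k')-b_kZ_k'\big),$$
with $b_0=0$ and the other $b_k$ chosen so that Proposition 4 applies. Let $(G_k')$ be its Gaussian family, with covariance $C'$. By (7), $b_k=\lim\langle P(G_k'),G_k'\rangle/C'_{kk}$ for $k\ge1$. By induction on $k$, we have $C'\to C$ and $b_k\to0$ as $\delta\to0$.

For small $\delta$, the even moments of the singular values of $Z_k'$ converge to those of a law supported in $[0,4\tau]$. Clipping these singular values at $5\tau$ therefore changes $Z_k'$ by $o(1)$ in every normalized Schatten norm of finite order. Hölder's inequality and the Lipschitz property give $\|f(Z'_k)-P(Z'_k)\|\le\delta+o(1)$. Thus
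$$\|Z_{k+1}-Z'_{k+1}\|\le\|\varepsilon\|_\infty\big(\operatorname{Lip}(f)\|Z_k-Z_k'\|+\delta+|b_k|\|Z_k'\|\big)+o(1).$$
Approximate $g$ and $g'$ in the same way, apply Proposition 4, and let $\delta\to0$. ∎

## Appendix D. Proof of Theorem 1

**The denoiser.** The function $\Psi(W)=\sum_i\psi(\sigma_i(W))$ is strongly convex, and its proximal map applies the scalar proximal map of $\psi$ to the singular values (Lewis, 1995). The scalar map is odd and continuous, so it is a uniform limit of odd polynomials on compact sets. The proximal map of $\Psi$ is therefore approximable.

For a small fixed $h>0$, the iteration
$$W\leftarrow\operatorname{prox}_{ht\Psi}\big(W-hA^\top(AWB-S)B^\top\big)$$
is a contraction, uniformly in $n$. Its fixed point satisfies $AWB=D_t(S)$. Starting from $W=0$, we see that $D_t$ is approximable.

The penalty $\Omega$ is $\kappa$-strongly convex for some $\kappa>0$ independent of $n$, and is minimized at zero. We use the following standard properties of proximal maps:
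$$(1+\kappa t)\|D_t(S)-D_t(S')\|^2\le\langle D_t(S)-D_t(S'),S-S'\rangle,\tag9$$
$\|S-D_t(S)\|$ is non-decreasing in $t$, and $\|D_t(S)-D_{t'}(S)\|\le|1-t'/t|\,\|S\|$. In particular, $0\le d<1$, and $d$ and $r$ are continuous.

**Existence of a solution.** Let $S=Y+\tau G$ and $N(t,\tau)=\lim\|S-D_t(S)\|$, so that $N^2=r+(1-2d)\tau^2$. Any solution of (3) has $d<p$ and $t>1$. With $g=t/(t-1)$, the system (3) is equivalent to
$$N=\tau g\sqrt{1-p},\qquad 1-d=(1-p)g.\tag{10}$$

By (9), $\|D_t(S)\|\le\|S\|/(1+\kappa t)$. For fixed $\tau$, the ratio $N/g$ thus increases strictly from $0$ to $\lim\|S\|>\tau$ as $t$ runs over $(1,\infty)$. The first equation of (10) defines a continuous function $t(\tau)$.

As $\tau\to0$, $N$ stays bounded below because $\lim\|Y\|>0$. Hence $g\to\infty$, and eventually $1-d<(1-p)g$.

As $\tau\to\infty$, put $u=\lim\|D_t(S)\|^2/\tau^2\ge d^2$. Eq. (9) gives $(1+\kappa)u\le d+o(1)$, so
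$$(1-p)g^2=N^2/\tau^2=1-2d+u+o(1)\le1-d-\kappa d^2+o(1).$$
If $1-d\le(1-p)g$ along a sequence $\tau\to\infty$, this forces $g\to1$ and $d\to0$, and then $1\le1-p$. Thus $1-d>(1-p)g$ for large $\tau$. The intermediate value theorem gives a solution.

**Convergence of the iteration.** Fix any solution of (3). Set $\varepsilon=1-M/p$, so that $s^2=(1-p)/p$, and
$$f(Z)=\frac{D_t(Y+Z)-Y-dZ}{1-d}.$$
By the definition of $d$ and by (3),
$$\langle f(\tau G),G\rangle\to0,\qquad\|f(\tau G)\|^2\to\frac{r-d^2\tau^2}{(1-d)^2}=e=\frac{\tau^2}{s^2}.\tag{11}$$
So Proposition 5 applies.

Regressing $G_k$ on $G_j$ gives $\langle D_t(Y+G_j),G_k\rangle\to d\,C_{jk}$. Let $a_k=\lim\|G_{k+1}-G_k\|^2$. Expanding the square and using (9), we obtain
$$a_{k+1}=s^2\lim\|f(G_{k+1})-f(G_k)\|^2\le s^2\frac{d-d^2}{(1-d)^2}\,a_k=\frac{(1-p)d}{p(1-d)}\,a_k.$$
Since $d<p$, we have $a_k\to0$. By Proposition 5, $\delta_k=\|Z_{k+1}-Z_k\|$ converges in probability to $\sqrt{a_k}$.

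**Identification with the estimator.** Let $X_k=D_t(Y+Z_k)$, $F=f(Z_k)$ and $R=X_k-Y=(1-d)F+dZ_k$. Up to errors of norm $O(\delta_k)$, we have $Z_k=(1-M/p)\circ F$, and therefore
$$M\circ R=(p-d)(F-Z_k),\qquad(1-M)\circ R=(1-p)F+pZ_k.\tag{12}$$

By the definition of $D_t$, the subdifferential $\partial\Omega(X_k)$ contains $(Z_k-R)/t=-(p-d)(F-Z_k)$. The objective in (1) thus has a subgradient of norm $O(\delta_k)$ at $X_k$. Strong convexity gives $\|\hat X-X_k\|=O(\delta_k)$.

By (11) and Proposition 5, the right-hand sides in (12) have limiting squared norms $(p-d)^2e/p$ and $(1-p)e$. Letting $n\to\infty$ and then $k\to\infty$ proves (4). The last claim of the theorem follows in the same way.

Finally, the limits in (4) determine $\tau$ and $d$, and hence $t$. The solution of (3) is therefore unique. ∎

## Appendix E. Proof of Theorem 2

Let $A=I-UU^\top$, $B=I-VV^\top$, $P_\perp X=AXB$ and $X_0=E+\eta X_*$. For $\theta\in(0,1]$, define
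$$\mathcal C_\theta=\{X_0+W:\ P_\perp W=W,\ \|W\|_{\rm op}\le\theta\},\qquad\delta_\theta=\min_{Q\in\mathcal C_\theta}\|(1-M)\circ Q\|.$$
The set $\mathcal C_1$ is the subdifferential of $J$ at $X_*$.

By the Marchenko–Pastur theorem, $\operatorname{dist}^2(G,\ell\,\mathcal C_\theta)$ converges to the expression in braces in (6), with $\ell\theta$ in place of $\ell$ inside the integral. Let $p_*(\theta)$ be its minimum over $\ell\ge0$. Then $p_*(\theta)\to p_*(1)=p_*$ as $\theta\to1$.

### E.1 Approximate dual certificates

**Lemma 6.** *If $p>p_*(\theta)$, then $\delta_\theta\to0$ in probability. If $p<p_*(\theta)$, then $\delta_\theta$ is bounded below by a positive constant with high probability.*

**Proof.** Apply Theorem 1 with mask $1-M$, sampling rate $q=1-p$, and $Y=-X_0$. Take $\psi(\sigma)=\kappa\sigma^2/2$ on $[-\theta,\theta]$ and $+\infty$ elsewhere. The limiting squared norm of the training residual is $\mathcal E=(q-d)^2\tau^2/p$. Comparing objective values gives
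$$\mathcal E-\kappa-o(1)\le\delta_\theta^2\le\mathcal E+o(1).\tag{13}$$

In the Gaussian problem, write $D=D_t(Y+\tau G)$, $R=X_0+D\in\mathcal C_\theta$ and $H=\tau G-R$. Eq. (3), with $q$ in place of $p$, gives
$$r=\mathcal E+q\tau^2,\qquad\langle H,R\rangle\to-t\mathcal E,\qquad\frac{\langle H,G\rangle}{\|H\|}\to\sqrt p.\tag{14}$$

Suppose that $p>p_*(\theta)$. Optimality of $D$ gives $\langle H-\kappa tD,Q-R\rangle\le0$ for all $Q\in\mathcal C_\theta$. Hence $\langle H,Q\rangle\le\langle H,R\rangle+\kappa t$. If $\mathcal E>\kappa$, the right-hand side is eventually negative, and so $\langle H,G\rangle\le\|H\|\operatorname{dist}(G,\ell\,\mathcal C_\theta)$ for every $\ell\ge0$. By (14), this implies $p\le p_*(\theta)$, a contradiction. Thus $\mathcal E\le\kappa$. Since $\kappa$ is arbitrary, (13) gives $\delta_\theta\to0$.

Suppose that $p<p_*(\theta)$. With $\ell=d\tau/r$, we have $p_*(\theta)\le\lim\|G-\ell R\|^2=1-d^2\tau^2/r$. Let $x=\mathcal E/r$. Using $d\tau=q\tau-\sqrt{p\mathcal E}$ and (14), this becomes
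$$\sqrt{q(1-x)}-\sqrt{px}\le\sqrt{1-p_*(\theta)}<\sqrt q.$$
So $x$ is bounded below independently of $\kappa$. The same holds for $\mathcal E$, since $r\ge\omega\ge\rho$. Take $\kappa$ small in (13). ∎

### E.2 Parts (a) and (b)

**Part (a).** For every matrix $\Delta$,
$$\|X_*+\Delta\|_*\le\|X_*\|_*+\operatorname{tr}E^\top\Delta+\|P_\perp\Delta\|_*+\|\Delta\|_F^2/\sigma_0.\tag{15}$$
Indeed, set $L=U\Sigma^{1/2}$, $L'=V\Sigma^{1/2}$, $K=A\Delta V\Sigma^{-1/2}$ and $K'=\Delta^\top U\Sigma^{-1/2}$. Then
$$X_*+\Delta=(L+K)(L'+K')^\top-KK'^\top+P_\perp\Delta.$$
Bounding the trace norm of each product by half the sum of the squared Frobenius norms of its factors gives (15).

Let $Q_0$ attain $\delta_1$, and set $\Delta=-(1-M)\circ Q_0$. Optimality of $Q_0$ gives $\langle Q,\Delta\rangle\le-\delta_1^2$ for all $Q\in\mathcal C_1$. The matrix $X_*+h\Delta$ is feasible, and for $h>0$, (15) yields
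$$J(X_*+h\Delta)\le J(X_*)-h\delta_1^2+h^2(1/\sigma_0+\eta/2)\,\delta_1^2.$$
With a small fixed $h$, Lemma 6 bounds $J(X_*)-J(\hat X)$ from below. By convexity, this difference is at most $(1+\eta)\|\hat X-X_*\|$.

**Part (b).** Let $Q_0$ attain $\delta_1$, and set $\Delta=\hat X-X_*$. Since $M\circ\Delta=0$,
$$0\ge J(\hat X)-J(X_*)\ge\langle Q_0,\Delta\rangle+\tfrac\eta2\|\Delta\|^2\ge-\delta_1\|\Delta\|+\tfrac\eta2\|\Delta\|^2.$$
Both claims follow from Lemma 6. ∎

### E.3 Part (c)

Write $M=\max(M_1,M_2)$, with independent masks of rates $p_1\in(p_*,p)$ and $p_2>0$. Choose $\theta<1$ with $p_*(\theta)<p_1$. Let $\hat X$ be any solution and $\Delta=\hat X-X_*$. The events used below do not depend on the choice of solution.

**Step 1: $P_\perp\Delta$ is close to a matrix of small rank.** We correct the certificate with fresh observations, as in Gross (2011), and control the correction by Grothendieck's inequality, as in Srebro and Shraibman (2005).

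By Lemma 6, there is $Q\in\mathcal C_\theta$, depending only on $M_1$, such that $H=(1-M_1)\circ Q$ has $\|H\|\to0$. Let $\Xi=(M_2/p_2-1)\circ H$. Then $Q+\Xi$ vanishes on the unobserved entries. Hoeffding's inequality and a union bound over sign vectors give, in probability,
$$\chi:=\max_{u\in\{\pm1\}^n,\ v\in\{\pm1\}^m}u^\top\Xi v=O(\sqrt m\,\|H\|_F)=o(n).$$
Grothendieck's inequality states that $|\operatorname{tr}\Xi^\top LL'^\top|\le2b\chi$ whenever all rows of $L$ and $L'$ have squared norm at most $b$.

Fix $\zeta\in(0,1)$. Factor $\hat X=LL'^\top$ with $\|L\|_F^2=\|L'\|_F^2=\|\hat X\|_*\le n$. Let $\Pi,\Pi'$ be the coordinate projections that keep the rows of $L,L'$ of squared norm at most $1/\zeta$. Each discards at most $\zeta n$ coordinates. Put $X'=\Pi\hat X\Pi'$.

Both $\langle\Xi,X'\rangle$ and $\langle\Xi,\Pi X_*\Pi'\rangle$ tend to zero, the latter because the factors of $X_*$ have rows of norm at most one. Also, $\langle Q+\Xi,\Pi\Delta\Pi'\rangle=0$ and $\|X_*-\Pi X_*\Pi'\|_*\le2\zeta n$. With high probability, therefore, $\langle Q,X'\rangle\ge J(X_*)-3\zeta$. On the other hand,
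$$J(X_*)\ge J(\hat X)\ge J(X')\ge\langle E,X'\rangle+\tfrac1n\|P_\perp X'\|_*\ge\langle Q,X'\rangle+\tfrac{1-\theta}n\|P_\perp X'\|_*.$$
This proves $J(X_*)-J(\hat X)\to0$, and gives $\|P_\perp X'\|_*\le3\zeta n/(1-\theta)$.

The matrix $P_\perp\Delta-P_\perp X'$ has rank at most $2\zeta n$. Split $P_\perp X'$ according to whether its singular values exceed one. Taking $\zeta$ small, we obtain, for each $\delta>0$ and with high probability,
$$P_\perp\Delta=N_1+N_2,\qquad\operatorname{rank}N_1\le\delta n,\qquad\|N_2\|\le\delta.\tag{16}$$

**Step 2: the rest of $\Delta$ has few degrees of freedom.** Let $d=1-(1-\rho)(1-\beta\rho)$, so that $d\le p_*<p_1$. Let $\varepsilon=1-M_1/p_1$, and consider the linear map
$$\Lambda Z=\varepsilon\circ\Big(Z-\frac{P_\perp Z}{1-d}\Big).$$
Its operator norm is bounded. Since $\varphi(A)\varphi(B)=1-d$, Proposition 4 applies to $Z_k=\Lambda^kG$, after adjoining $G$ to the family. It gives
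$$\|\Lambda^kG\|^2\to\gamma^k,\qquad\gamma=\frac{(1-p_1)d}{p_1(1-d)}<1.$$

Given $M_1$, the left-hand side has mean $\|\Lambda^k\|_{\rm HS}^2/(nm)$ and vanishing variance, where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. With high probability we can thus write $\Lambda^k=\Lambda_1+\Lambda_2$, with $\operatorname{rank}\Lambda_1\le5\gamma^knm$ and $\|\Lambda_2\|_{\rm op}\le1/2$.

Since $\varepsilon\circ\Delta=\Delta$, we have $\Delta=\Lambda\Delta+\varepsilon\circ P_\perp\Delta/(1-d)$. Iterating $k$ times and inverting $I-\Lambda_2$ gives
$$\Delta\in\mathcal K+\mathcal L(P_\perp\Delta).\tag{17}$$
Here $\mathcal K$ is a subspace of dimension at most $5\gamma^knm$, and $\mathcal L$ is a linear map of norm at most $C_k$, a constant independent of $n$ and $\delta$. Both depend only on $M_1$.

**Step 3: testing on the second mask.** We count sign patterns, following Srebro et al. (2004). By (16) and (17), $\Delta=\Delta_1+\Delta_2$, with $\|\Delta_2\|\le C_k\delta$ and
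$$\Delta_1\in\mathcal K+\mathcal L(\{N:\operatorname{rank}N\le\delta n\}).$$
The entries of a matrix in this set are polynomials of degree at most two in $\lceil\alpha nm\rceil$ parameters, where $\alpha=5\gamma^k+2\delta$.

We use Warren's bound (Goldberg and Jerrum, 1995): $a$ polynomials of degree at most two in $b\le a$ real variables realize at most $(16\mathrm e\,a/b)^b$ sign vectors in $\{-1,0,1\}^a$. Given $M_1$, and for small $\alpha$, the number of possible sets
$$\mathcal B=\{(i,j):|\Delta_1(i,j)|>\xi/(2\sqrt m)\}$$
is therefore $\exp(O(\alpha\log(1/\alpha))\,nm)$.

By Chernoff's bound, a fixed set of at least $\xi nm/2$ entries contains at least $p_2\xi nm/4$ entries observed by $M_2$, except with probability $\exp(-p_2\xi nm/16)$. Choose $k$ large and then $\delta$ small. By a union bound, this holds for all possible sets $\mathcal B$ of that size, with high probability.

On an observed entry of $\mathcal B$ we have $\Delta(i,j)=0$, so $|\Delta_2(i,j)|>\xi/(2\sqrt m)$. At most $4C_k^2\delta^2nm/\xi^2$ entries satisfy this last inequality. For small $\delta$, this is less than $p_2\xi nm/4$. Hence $|\mathcal B|<\xi nm/2$, and fewer than $\xi nm$ entries of $\Delta$ exceed $\xi/\sqrt m$ in absolute value. ∎
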